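# Exact Finite-Sample Inference for Bivariate Linear Models with Independent Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order cumulants generically identify the loading directions and the causal arrow of a bivariate linear model with $m$ independent non-Gaussian latent confounders. We ask what can be inferred exactly from a finite i.i.d. sample when an upper bound $m$ is given. For hypothesized loading directions, $2^{m+1}$ observations yield $m+2$ contrasts whose joint law is invariant under all sign changes, whatever the source distributions. From this symmetry we construct a randomized statistic that is exactly standard normal under the hypothesis at every sample size, without moment, density or identification conditions. Under local alternatives with bounded moments and a nondegenerate cumulant covariance, it is asymptotically equivalent to the studentized cumulant equations of any fixed order. It gives a test of the arrow with finite-sample level $\alpha$ that, under the same conditions and near regular points, has the local power of the cumulant minimum-distance test. We also prove a matching obstruction. For $m\ge1$, a fixed-sample rule that finds the arrow with probability at least one half in every faithful non-Gaussian model is a fair coin under every law with a density. For $m=0$, eight observations suffice to beat the coin in every such model.

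## 1 Introduction

Independent non-Gaussian shocks can reveal the direction of a linear causal relation [Shimizu et al., 2006], even when some shocks are hidden common causes [Hoyer et al., 2008]. With $m$ confounders, the observed pair is a mixture of $n=m+2$ sources. Its cumulants satisfy apolar equations determined by the $n$ loading directions, and the arrow is read from which coordinate axis occurs among those directions.

CausalSmith [2026] studies these equations in the population. That paper shows that the two arrows separate generically and meet along a locus of codimension one. It leaves sampling theory open, and names estimation error, weak higher-order signal and proximity to this locus as obstacles. Even a mean admits no useful finite-sample test without tail restrictions [Bahadur and Savage, 1956], so exact inference from high-order cumulants might seem out of reach. We show that independence of the sources makes it possible, and we locate the point at which it stops being possible.

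**Econometric target and decision.** The data are $N$ independent observations. We test a hypothesized set of loading directions, and we test an arrow with the other directions unknown. Error probabilities must be controlled at the given $N$ for all source laws. A conservative solution is to intersect the model with a Kolmogorov–Smirnov band. Our questions are whether the rejection probability can equal its nominal value, and whether finite-sample control must cost asymptotic power.

**Contributions.** Theorem 1 gives a finite-sample form of apolarity. A product of contrasts whose expectation is an apolar cumulant is symmetric about zero under the model, even when it has no expectation. This yields an exact sign test that is consistent without moments.

Theorem 2 is the main positive result. The apolar equations of any fixed order have a randomized version that is *exactly* standard normal under the hypothesis, for every $N$ and all sources. Under local alternatives with bounded moments and a nondegenerate cumulant covariance, it differs from the usual studentized statistic by $o_P(1)$. Theorem 3 turns it into a finite-sample test of the arrow. Under the same conditions, this test loses no local power against the cumulant benchmark at regular points, including regular points of the codimension-one locus.

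Theorem 4 is the main negative result. Once there is a single confounder, every exactly similar or unbiased test of the arrow is trivial on laws with a density, at every sample size. Without confounders there is a strictly unbiased rule. Theorem 5 identifies the least sample size at which given directions admit a nontrivial exact test.

The closest statistical work is asymptotic. Schkoda et al. [2024] and Chen et al. [2025] derive rank conditions for the arrow. Nath and Yuan [2026] develop root-$N$ inference for the slopes, including minimum distance over several orders, and describe its breakdown as slopes merge. Erickson and Whited [2002] treat the related errors-in-variables model. Genin [2021] shows that, with latent confounders, a consistent procedure cannot keep its orientation error uniformly small. Theorem 4 also starts from laws that are limits of both arrows. Its new step is that triviality on those laws forces triviality on all laws with a density.

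**Table 1: Comparison with the closest work**

| Work | Requirement on sources | Conclusion |
|---|---|---|
| CausalSmith [2026] | generic cumulants through order $2m+2$ | population separation and exceptional locus |
| Schkoda et al. [2024]; Chen et al. [2025] | finite, nondegenerate high-order cumulants | rank conditions and asymptotically correct algorithms |
| Nath and Yuan [2026] | finite moments and rank conditions | asymptotic inference for slopes |
| This paper | independence for validity; further conditions for power | exact pivots, a finite-sample arrow test, and nonexistence of nontrivial unbiased arrow tests |

**A one-middle-slot interpretation.** Let $X=S_0+S_1$ and $Y=\gamma S_0+\rho S_1+S_2$. Put $D=Y-\gamma X$ and $E=Y-\rho X$. From four observations form
$$
(X_1+X_2-X_3-X_4)(D_1-D_2+D_3-D_4)(E_1-E_2-E_3+E_4).
$$
For any law with third moments, its mean is $4\operatorname{Cum}(X,D,E)$. At the true slopes it is symmetric about zero, whether the sources are skewed, discrete or Cauchy. Counting signs over disjoint quadruples therefore gives an exact binomial test of $(\gamma,\rho)$.

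Several ingredients are classical. With two contrasts, the sign of the product is the kernel of Kendall's [1938] tau. The Fourier form of the symmetry is the finite-difference identity used in the Darmois–Skitovich theorem [Kagan et al., 1973]. The hedging step in our pivot follows the heat-equation proof of the central limit theorem in Shafer and Vovk [2001]. Romano and Wolf [2000] combined finite-sample validity with asymptotic efficiency for a bounded mean. Our treatment of nuisance directions follows Berger and Boos [1994] and Chaudhuri and Zivot [2011]. The negative results are bounded-completeness theorems in the tradition of Linnik [1968] and Hoeffding [1977]. Their proofs use the reconstruction of point sets from projections, a problem that goes back to Rényi [1952].

## 2 Setup and assumptions

### 2.1 The model classes

Fix $m\ge0$ and put $n=m+2$. For an angle $\vartheta$, let $u(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $b(\vartheta)=(\sin\vartheta,-\cos\vartheta)$. A *direction* is an angle modulo $\pi$. Point masses count as Gaussian.

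**Assumption 1** (Independent latent sources). *For some $\theta\in\mathbb R^n$ and mutually independent real variables $S_j$,*
$$Z=(X,Y)=\sum_{j=1}^n u(\theta_j)S_j .$$

Directions may coincide and sources may vanish, so $m$ is only an upper bound on the number of confounders.

**Assumption 2** (Sampling). *The observations $Z_1,\dots,Z_N$ are independent with a common law $P$.*

A *test* is a measurable function $\psi$ of the sample with values in $[0,1]$, read as a rejection probability. Throughout, $0<\alpha<1$.

**Definition 1** (Law classes). *Let $\mathcal P(\theta)$ be the set of laws satisfying Assumption 1 with angles $\theta$. Put $\Theta^{\rm left}=\{\theta:\theta_1=0\}$ and $\mathcal P^{\rm left}=\bigcup_{\theta\in\Theta^{\rm left}}\mathcal P(\theta)$.*

The class $\mathcal P^{\rm left}$ contains every model $Y\to X$ with at most $m$ confounders. Exchanging the coordinates gives the corresponding statements for $X\to Y$.

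**Definition 2** (Strict and exceptional representations). *Consider a representation with $n$ distinct directions and non-Gaussian sources. It is* strictly forward *if one direction is vertical and none is horizontal,* strictly reverse *if one is horizontal and none is vertical, and* exceptional *if both axes occur.*

The strict representations are the faithful non-Gaussian models, in which the arrow is identified.

### 2.2 The cumulant benchmark

Fix $L\ge n$ and put $k=(L-n+1)(L-n+2)/2$. Let $T_L(P)$ collect the joint cumulants of orders $2$ through $L$. Let $\Omega(P)$ be the asymptotic covariance of the sample version. Write $\widehat T_N$ and $\widehat\Omega_N$ for the plug-in estimates.

**Definition 3** (Apolar equations). *Let $B(\theta)$ be the matrix for which $B(\theta)T_L(P)\in\mathbb R^k$ has the entries*
$$
\operatorname{Cum}\big(b(\theta_1)\cdot Z,\dots,b(\theta_n)\cdot Z,\underbrace{X,\dots,X}_{a},\underbrace{Y,\dots,Y}_{c}\big),\qquad a+c\le L-n. \tag{1}
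$$
*Define*
$$
A_N(\theta)=\sqrt N\,\big(B(\theta)\widehat\Omega_NB(\theta)^\top\big)^{-1/2}B(\theta)\widehat T_N,\qquad
\mathcal D_N=\min_{\theta\in\Theta^{\rm left}}|A_N(\theta)|^2,
$$
*with $A_N=0$ if $\widehat\Omega_N$ is singular.*

The entries (1) vanish on $\mathcal P(\theta)$ when the moments exist. The rows of $B(\theta)$ are the coefficient vectors of the polynomials $Q_\theta(x,y)x^ay^c$, where $Q_\theta(x,y)=\prod_j b(\theta_j)\cdot(x,y)$. Hence $B(\theta)$ has rank $k$ for every $\theta$. The statistic $|A_N(\theta)|^2$ is of Anderson–Rubin type, and $\mathcal D_N$ is the minimum-distance statistic for the arrow.

**Definition 4** (Tame sequences). *A sequence of laws $P_N$ on $\mathbb R^2$ is tame if $\sup_N\mathbb E_{P_N}|Z|^q<\infty$ for every $q$ and the least eigenvalue of $\Omega(P_N)$ is bounded away from zero.*

A fixed law with a density and all moments is tame. Tame laws need not satisfy Assumption 1, and tameness is used only for power.

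**Definition 5** (Regular cumulant vectors). *A vector $t$ is regular if $B(\theta)t=0$ has a solution $\theta^0\in\Theta^{\rm left}$, unique up to permutations and shifts by $\pi$, at which the Jacobian in $(\theta_2,\dots,\theta_n)$ has rank $n-1$.*

By Lemma 4, a strictly reverse or exceptional representation has a regular cumulant vector when each source has a nonzero cumulant of some order in $[2n-1,L]$.

### 2.3 The finite-sample statistics

**Definition 6** (Parity contrasts). *For $r\ge2$, let $\mathcal E_r=\{v\in\{\pm1\}^r:\prod_iv_i=1\}$. Given vectors $\ell_1,\dots,\ell_r$ and $2^{r-1}$ observations indexed by $\mathcal E_r$, put*
$$W_0=\sum_{v\in\mathcal E_r}Z_v,\qquad W_i=\sum_{v\in\mathcal E_r}v_i\,\ell_i\cdot Z_v\quad(1\le i\le r).$$

The next construction uses these contrasts to move probability between cells of the normal distribution. Under the hypothesis each move has mean zero.

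**Definition 7** (Gaussian pivot). *Let $J=\max\{2^{L-1},\lceil N^{1/(4k+40)}\rceil\}$. If $N<J^2$, let $G_N(\theta)$ be an independent standard normal vector. Otherwise split the sample into blocks of size $J$, with $\nu_0=\lfloor N/J^2\rfloor$ training blocks and $\nu=\lfloor N/J\rfloor-\nu_0$ test blocks.*

1. *For each entry of (1), use its $r=n+a+c$ linear forms as the $\ell_i$, and clip $2^{1-r}W_1\cdots W_r$ to $[-J,J]$. Average over all injections of $\mathcal E_r$ into block $t$ and multiply by $\sqrt J$. This gives $V_t(\theta)\in\mathbb R^k$.*
2. *Let $\widehat\Lambda$ be the training average of $V_tV_t^\top$. Raise its eigenvalues to at least $1/J$, and let $H=H(\theta)$ be the inverse square root of the result. On test blocks $t=1,\dots,\nu$, put $U_t=HV_t$ and $R_t=\nu^{-1/2}\sum_{s\le t}U_s$. Thus $|U_t|\le\sqrt k\,J^2$.*
3. *Partition $\mathbb R^k$ into the $J^k$ products of $J$ equiprobable standard normal intervals. With $\Gamma\sim\mathcal N(0,I_k)$ and $a_J=(1-J^{-2})^{1/2}$, define for each cell $C$*
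$$f_C(s,x)=\Pr\big(a_Jx+(1-a_J^2s)^{1/2}\,\Gamma\in C\big),\qquad 0\le s\le1 .$$
4. *Start from $M_{0,C}=J^{-k}$ and put $d_{t,C}=(1-1/J)\,\nu^{-1/2}\nabla_xf_C\big(\tfrac{t-1}\nu,R_{t-1}\big)$. If $M_{t-1,C}\ge\sqrt k\,J^2|d_{t,C}|$ for every $C$, set $M_{t,C}=M_{t-1,C}+d_{t,C}\cdot U_t$. Otherwise set $M_t=M_{t-1}$.*
5. *Draw a cell $C$ with probability $M_{\nu,C}$. Draw $G_N(\theta)$ from $\mathcal N(0,I_k)$ conditioned on $C$.*

Since $\sum_Cd_{t,C}=0$, the guard in step 4 makes every $M_t$ a probability vector. We write $\mu_\theta$ for the conditional law of $G_N(\theta)$ given the data.

**Definition 8** (Switching number). *Two finite multisets in $\mathbb R^2$ have the same projections if, for every $j$, their images under $\xi\mapsto u(\theta_j)\cdot\xi$ agree as multisets. Let $s(\theta)$ be the least common size of two different multisets with the same projections.*

## 3 Main results

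The first result strengthens a vanishing cumulant to a symmetry in law. Its first two clauses hold in any dimension.

**Theorem 1** (Sign law).

- **(Invariance.)** *Suppose $Z$ is a finite sum of independent random vectors, each almost surely orthogonal to some fixed one of $\ell_1,\dots,\ell_r$. Then for every $\varepsilon\in\{\pm1\}^r$,*
$$(W_0,\varepsilon_1W_1,\dots,\varepsilon_rW_r)\overset d=(W_0,W_1,\dots,W_r).$$
*This applies to $P\in\mathcal P(\theta)$ whenever the $\ell_i$ include $b(\theta_1),\dots,b(\theta_n)$.*
- **(Cumulant identity.)** *For any law with finite $r$th moments,*
$$\mathbb E[W_1\cdots W_r]=2^{r-1}\operatorname{Cum}(\ell_1\cdot Z,\dots,\ell_r\cdot Z).$$
- **(Exact consistent test.)** *For $N\ge2^{m+1}$ there is a sign-flip test of each $\theta$ whose rejection probability is exactly $\alpha$ throughout $\mathcal P(\theta)$. Suppose $P$ is the law of a finite linear mixture of independent sources with distinct directions. If every member of a compact set $\Theta_0$ omits a direction that carries a non-Gaussian source, then all $\theta\in\Theta_0$ are rejected with probability tending to one.*

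Taking $\Theta_0=\Theta^{\rm left}\cap[0,\pi]^n$ gives a level-$\alpha$ test of $Y\to X$ that is consistent against every strictly forward law, with no moment condition. Disjoint groups waste information, however. The next result removes that loss relative to the cumulant benchmark.

**Theorem 2** (Exact Gaussian version of the cumulant equations). *Let $m\ge0$ and $L\ge m+2$.*

- **(Exactness.)** *For every $N$, every $\theta$ and every $P\in\mathcal P(\theta)$,*
$$G_N(\theta)\sim\mathcal N(0,I_k),$$
*and $G_N(\theta)$ is independent of the training blocks.*
- **(Equivalence.)** *If $(P_N)$ is tame and $B(\theta_N)T_L(P_N)=O(N^{-1/2})$, then $G_N(\theta_N)-A_N(\theta_N)\to0$ in probability.*
- **(Divergence.)** *If $(P_N)$ is tame and $\sqrt N\,|B(\theta_N)T_L(P_N)|\to\infty$, then $|G_N(\theta_N)|\to\infty$ in probability.*

Thus $\{\theta:|G_N(\theta)|^2\le\chi^2_{k,1-\alpha}\}$ has coverage exactly $1-\alpha$. No clause assumes identification. The equivalence covers tame sequences in which slopes merge or sources drift toward normality.

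An arrow leaves $n-1$ angles unspecified, so testing it by minimum distance requires $k\ge n$ equations. This is the order used by Schkoda et al. [2024].

**Theorem 3** (Finite-sample test of the arrow). *Suppose $k\ge n$. There are tests $\psi_N$ with the following properties.*

- **(Level.)** *$\mathbb E_P\psi_N\le\alpha$ for every $N$ and every $P\in\mathcal P^{\rm left}$.*
- **(No loss of local power.)** *If $(P_N)$ is tame and $T_L(P_N)=t+O(N^{-1/2})$ with $t$ regular, then*
$$\psi_N-\mathbf 1\{\mathcal D_N>\chi^2_{k-n+1,1-\alpha}\}\to0\quad\text{in probability.}$$
- **(Consistency.)** *If $(P_N)$ is tame and $\frac{\sqrt N}{\log N}\min_{\theta\in\Theta^{\rm left}}|B(\theta)T_L(P_N)|\to\infty$, then $\psi_N\to1$ in probability.*

The second clause includes forward models with one slope of order $N^{-1/2}$ that approach a regular exceptional law. The inequality in the first clause cannot be made an equality when $m\ge1$.

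**Theorem 4** (One confounder rules out unbiased orientation).

- **(Confounded case.)** *Let $m\ge1$ and $N\ge1$. Fix $\epsilon>0$ and an exceptional representation whose sources have densities. Let $\mathcal U$ consist of the representations with centered, compactly supported source densities that are within $\epsilon$ of it in each angle and, in total variation, in each source law. Suppose a test $\psi$ satisfies either of the following:*

  *(a) $\mathbb E\psi=\alpha$ at all strictly reverse members of $\mathcal U$;*

  *(b) $\mathbb E\psi\le\alpha$ at all strictly reverse members and $\mathbb E\psi\ge\alpha$ at all strictly forward members.*

  *Then $\mathbb E_P\psi=\alpha$ for every law $P$ on $\mathbb R^2$ with a density.*
- **(Unconfounded case.)** *Let $m=0$. There is a test based on eight observations with $\mathbb E\psi>1/2$ for every strictly forward law and $\mathbb E\psi<1/2$ for every strictly reverse law.*

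At $\alpha=1/2$, the first clause concerns every fixed-sample orientation algorithm. If it beats chance at one law with a density, it does worse than chance at some faithful non-Gaussian model.

The same method determines the finite-sample counterpart of the information order in CausalSmith [2026].

**Theorem 5** (Least sample size for an exact test). *Let $\theta$ have $n$ distinct directions. There is a test with $\mathbb E\psi=\alpha$ throughout $\mathcal P(\theta)$, and with $\mathbb E_P\psi\ne\alpha$ for some $P$ with a density, if and only if $N\ge s(\theta)$. Moreover,*
$$m+2\le s(\theta)\le2^{m+1}.$$

These two bounds are classical in discrete tomography. See Matoušek et al. [2008] for finer estimates in the case of sets.

## 4 Discussion and extensions

### 4.1 Interpretation

In the population, unknown slopes are removed from the apolar equations by taking a determinant. The determinant is estimated without bias by a polynomial in the observations. Theorem 4 shows that no nontrivial bounded statistic can perform the same elimination once a confounder is present. When the slopes are specified, symmetry allows the polynomial to be clipped without bias. This is the reason that exact inference is available for the full loading support, while inference on the arrow must be conservative somewhere.

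The invariance in Theorem 1 allows vector-valued sources. Taking the $\ell_i$ to be coordinate vectors gives an exact test, in an additive latent model, that no source enters all of $r$ observed variables. No coefficients need to be known for that test.

### 4.2 Limitations and future work

The statistics in Theorems 2 and 3 are randomized. The growth rate of $J$ was chosen to simplify the proof and is far too slow for applications. Exactness holds for any integer $J\ge2^{L-1}$, but we make no claim about power at moderate sample sizes. The test in Theorem 1 has no such tuning sequence. Large $m$ remains statistically difficult [Xiao et al., 2026].

The power comparison is with cumulant tests of a fixed order and uses moment bounds. The search over nuisance angles may be costly. Theorem 4 concerns fixed sample sizes and exact unbiasedness, so it leaves room for sequential or approximately unbiased rules. Confidence sets for the directions do not resolve which slope is the direct effect.

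# Appendices

## A Auxiliary lemmas

Write $\Delta_wF(\xi)=F(\xi+w)-F(\xi)$. The first lemma is the classical Darmois–Skitovich argument.

**Lemma 1.** *Let $\varphi$ be the characteristic function of $\sum_ju_jS_j$, with independent $S_j$ and pairwise nonparallel $u_j\in\mathbb R^2$. Suppose $\Delta_{t_1b_1}\cdots\Delta_{t_qb_q}\log\varphi(\xi)=0$ for all small $t$ and $\xi$. Then each $u_j$ with $S_j$ non-Gaussian is orthogonal to some $b_i$.*

*Proof.* Suppose $u_j$ is orthogonal to no $b_i$. Apply a further difference along $u_l^\perp$ for every $l\ne j$. This removes all other sources. Hence the mixed differences of some fixed order of $\log\varphi_j$ vanish near zero for all small increments. By mollification, $\log\varphi_j$ is a polynomial near zero. The Marcinkiewicz theorem makes $S_j$ Gaussian. ∎

For bounded $h$ on $(\mathbb R^2)^N$, define the tempered distribution $\widehat h$ by $\langle\widehat h,\widetilde f\rangle=\int hf$, where $\widetilde f(\xi)=\int f(z)e^{i\xi\cdot z}dz$. For a set $D=\{u_j\}$ of at least two pairwise nonparallel vectors and $\xi\in(\mathbb R^2)^N$, put
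$$\mathcal H_D(\xi)=\{\eta:\ u_j\cdot\eta_a=u_j\cdot\eta_b\text{ whenever }u_j\cdot\xi_a=u_j\cdot\xi_b\}.$$
Call $\xi$ *determined* if only its rearrangements have the same projections along $D$.

**Lemma 2.** *Let $h$ be bounded and symmetric in its $N$ arguments. Suppose $\mathbb E h=0$ whenever $Z=\sum_ju_jS_j$ and the sources are independent with densities. If $\xi$ is determined and $\operatorname{supp}\widehat h$ is contained in $\mathcal H_D(\xi)$ near $\xi$, then $\xi\notin\operatorname{supp}\widehat h$.*

*Proof.*

1. **Complex sources.** The mean of $h$ is a homogeneous polynomial of degree $N$ in each source density. It vanishes on nonnegative integrable functions. Each complex integrable function is a linear combination of four nonnegative ones, and a polynomial that vanishes on an orthant is zero. So it vanishes on complex integrable functions. In particular, for all $\varphi_j\in C_c^\infty(\mathbb R)$,
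$$\Big\langle\widehat h,\ \prod_{a=1}^N\prod_j\varphi_j(u_j\cdot\eta_a)\Big\rangle=0. \tag{2}$$

2. **Localization.** Put $E_j=\{u_j\cdot\xi_a:a\le N\}$. Let $\beta$ be a smooth bump with $\beta(0)=1$ and small support. For complex $\lambda_{j,\tau}$ and real $w_{j,\tau}$, take
$$\varphi_j(x)=\sum_{\tau\in E_j}\lambda_{j,\tau}\,\beta(x-\tau)\,e^{iw_{j,\tau}x}.$$
Let $\mathcal G$ be the finite set of points $p$ with $u_j\cdot p\in E_j$ for all $j$. If the support of $\beta$ is small enough, only concurrent lines contribute to the product. Thus, for $y\in\mathbb R^2$,
$$\prod_j\varphi_j(u_j\cdot y)=\sum_{p\in\mathcal G}\lambda^p\,\chi(y-p)\,e^{iz(p)\cdot y},$$
where $\lambda^p=\prod_j\lambda_{j,u_j\cdot p}$, $\chi(y)=\prod_j\beta(u_j\cdot y)$ and $z(p)=\sum_jw_{j,u_j\cdot p}u_j$.

   Extract the coefficient of $\prod_a\lambda^{\xi_a}$ in (2). It is a sum over configurations with the same projections as $\xi$. These are rearrangements of $\xi$, and they contribute equally because $h$ is symmetric. Therefore
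$$F(z):=\Big\langle\widehat h,\ \prod_a\chi(\eta_a-\xi_a)e^{iz_a\cdot\eta_a}\Big\rangle$$
vanishes on the linear space $\mathcal Z$ of all $(z(\xi_a))_{a\le N}$ obtained by varying $w$.

3. **Boundedness.** Up to reflection, $F$ is the convolution of $h$ with a Schwartz function, so it is bounded. For a small bump, it is the Fourier transform of a distribution supported in $\mathcal H=\mathcal H_D(\xi)$. For $v\in\mathcal H^\perp$, the function $t\mapsto F(z+tv)$ therefore has spectrum in $\{0\}$. It is a bounded polynomial, hence constant. So $F$ vanishes on $\mathcal Z+\mathcal H^\perp$.

4. **Spanning.** If $\eta\in\mathcal H$, the choice $w_{j,u_j\cdot\xi_a}=u_j\cdot\eta_a$ is consistent. It gives $z\in\mathcal Z$ with $z\cdot\eta=\sum_{a,j}(u_j\cdot\eta_a)^2$. Hence $\mathcal H\cap\mathcal Z^\perp=\{0\}$, and $\mathcal Z+\mathcal H^\perp$ is the whole space. Thus $F=0$, and $\widehat h$ vanishes near $\xi$. ∎

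Let $O$ be the union of the unbounded cells in Definition 7. Its standard normal measure is at most $2k/J$.

**Lemma 3.** *Let $(P_N)$ be tame. There are $\epsilon_N\to0$ and events of probability tending to one on which, for all $\theta$ simultaneously:*

*(i) $\mu_\theta\big(O\cup\{y:|y-A_N(\theta)|\le\epsilon_N\}\big)\ge1-\epsilon_N$;*

*(ii) $\mu_\theta(O)\ge1-\epsilon_N$ if $|A_N(\theta)|>\log N$;*

*(iii) $\mu_\theta(O)\le\epsilon_N$ if $|A_N(\theta)|\le(\log N)^{1/4}$.*

*Proof.* By periodicity $\theta$ ranges over a compact set, and all constants below are uniform in $\theta$. We have $\nu\asymp N/J$, $\nu_0\asymp N/J^2$ and $N^{-1/4}=O(J^{-k-10})$. Put $g=B(\theta)T_L(P_N)$ and $\Sigma_N=B(\theta)\Omega(P_N)B(\theta)^\top$. The eigenvalues of $\Sigma_N$ are bounded above and away from zero.

1. **Blocks.** Without clipping, multilinearity gives $V_t=\sqrt J\,B(\theta)\widehat T^{(t)}$. By the cumulant identity in Theorem 1, $\widehat T^{(t)}$ is an unbiased U-statistic for $T_L$. Its linear Hoeffding term is therefore the block average of the cumulant influence function, and its remainder has variance $O(J^{-2})$. The test blocks omit a fraction $O(1/J)$ of the data. Their average $\overline T$ thus satisfies
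$$\sqrt N(\overline T-\widehat T_N)=O_P(J^{-1/2}). \tag{3}$$
For a small constant $c$ and large $N$, no clipping occurs at any $\theta$ when $\max_i|Z_i|\le cJ^{1/L}$. By tameness, this event fails with probability $O(N^{-q})$ for every $q$. Cauchy–Schwarz then gives, for the clipped vectors,
$$\Lambda:=\mathbb E[V_tV_t^\top]=\Sigma_N+Jgg^\top+O(1/J). \tag{4}$$

2. **Training.** Fix $\theta$. The entries of $V_tV_t^\top$ are bounded by $J^3$. Outside an event of probability $O(e^{-\sqrt{\nu_0}/2})$,
$$\|\widehat\Lambda-\Lambda\|=O(J^3\nu_0^{-1/4})=O(J^{-k-6}). \tag{5}$$
For large $N$ the eigenvalue floor is then inactive, and $\mathbb E[U_tU_t^\top\mid\text{training}]=I+O(J^{-k-6})$.

3. **Hedging error.** The functions $f_C$ satisfy $\partial_sf_C=-\frac12\operatorname{tr}\nabla_x^2f_C$ and $f_C(0,0)=J^{-k}$. Their $x$-derivatives of order $i$ are $O(J^i)$, because the smoothing variance is at least $J^{-2}$. Define
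$$e_{t,C}=f_C(t/\nu,R_t)-J^{-k}-\nu^{-1/2}\sum_{s\le t}\nabla_x f_C\big(\tfrac{s-1}\nu,R_{s-1}\big)\cdot U_s .$$
Taylor expansion gives
$$e_{t,C}=\frac1{2\nu}\sum_{s\le t}\operatorname{tr}\Big[\nabla_x^2f_C\big(\tfrac{s-1}\nu,R_{s-1}\big)(U_sU_s^\top-I)\Big]+O(J^9\nu^{-1/2}).$$
By step 2, the predictable part of the first term is $O(J^{-k-4})$. Its martingale part has increments $O(J^6/\nu)$. The maximum of that part is at most $J^6\nu^{-1/4}$ outside an event of probability $O(e^{-c\sqrt\nu})$. A union bound over cells gives
$$\max_{t,C}|e_{t,C}|=O(J^{-k-3}). \tag{6}$$

4. **Uniformity.** On the event in step 1, the quantities in (5) and (6) are Lipschitz in $\theta$, with constants bounded by a fixed power of $N$. A union bound over a grid of polynomial size makes (5) and (6) hold for all $\theta$ with probability tending to one.

   As long as no update has been skipped,
$$M_{t,C}=J^{-k-1}+(1-1/J)\big(f_C(t/\nu,R_t)-e_{t,C}\big)\ge\tfrac12J^{-k-1}.$$
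The guard requires only $M_{t,C}$ to exceed a quantity of order $J^3\nu^{-1/2}$, which is smaller. By induction no update is skipped, and
$$M_{\nu,C}\ge(1-1/J)f_C(1,R_\nu)\quad\text{for all }C. \tag{7}$$

5. **Comparison with $A_N$.** Without clipping, $R_\nu=H\sqrt{J\nu}\,B(\theta)\overline T$, and $J\nu/N=1+O(1/J)$. Where $|A_N|\le J$, we have $J|g|^2=O_P(J^3/N)$. There (3)–(5) give
$$H=\Sigma_N^{-1/2}+O_P(1/J),\qquad R_\nu=A_N+O_P\big(J^{-1}|A_N|+J^{-1/2}\big). \tag{8}$$
Where $|A_N|>J$, the bound $\|\widehat\Lambda\|=O(J)$ and (3) give $|R_\nu|\ge c\sqrt J$ with probability tending to one. So $R_\nu-A_N\to0$ uniformly where $|A_N|\le\log N$, and $|R_\nu|\ge\frac12\log N$ elsewhere.

6. **Conclusion.** By (7), $G_N(\theta)$ can be coupled to lie in the same cell as $a_JR_\nu+\Gamma/J$ with conditional probability at least $1-1/J$. The bounded cells fill a cube of half-width comparable to $\sqrt{\log N}$. Their largest diameter tends to zero, since the gap between the $1-2/J$ and $1-1/J$ normal quantiles does. Step 5 now gives (i)–(iii). ∎

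**Lemma 4.** *Let $P$ have a representation with angles $\theta^0$, $n$ distinct directions and finite $L$th source moments. Suppose each source has a nonzero cumulant of some order in $[2n-1,L]$. Then $B(\theta)T_L(P)=0$ exactly when $\theta$ and $\theta^0$ have the same directions, and the Jacobian in $\theta$ at $\theta^0$ has rank $n$.*

*Proof.* Put $u_j=u(\theta_j^0)$, and let $c_{jr}$ be the source cumulants. The order-$r$ entries of (1) are $\sum_jc_{jr}Q_\theta(u_j)u_{j1}^au_{j2}^c$, with $a+c=r-n$. For $r\ge2n-1$, the $n$ vectors $(u_{j1}^au_{j2}^c)_{a+c=r-n}$ are linearly independent. Hence $B(\theta)T_L(P)$ is an injective linear image of $(Q_\theta(u_j))_j$. This last vector vanishes exactly as claimed, and its Jacobian at $\theta^0$ is diagonal and nonsingular. ∎

## B Verification scope

The proofs have not been machine-checked and use no numerical computation. Besides elementary Fourier analysis and standard limit theorems, they use the following results.

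- **Marcinkiewicz theorem** [Kagan et al., 1973, Chapter 1]. A characteristic function that equals the exponential of a polynomial near zero is Gaussian.
- **Hoeffding decomposition** [Hoeffding, 1948]. A U-statistic of fixed degree on $J$ observations differs from its mean plus its linear term by a remainder of variance $O(J^{-2})$, with a constant proportional to the kernel's second moment.
- **Azuma–Hoeffding inequality** [Hoeffding, 1963]. A martingale started at zero, with $\nu$ increments bounded by $c$, has maximum modulus at least $x$ with probability at most $2e^{-x^2/(2\nu c^2)}$.
- **Randomization tests** [Lehmann and Romano, 2005, Section 15.2]. If a law is invariant under a finite group, the test that ranks a statistic within its orbit and randomizes ties has size exactly $\alpha$.

## C Proofs of the main results

*Proof of Theorem 1.*

1. **Invariance.** Consider one independent summand of $Z$, orthogonal to $\ell_{i_0}$. Choose $a\in\mathcal E_r$ with $a_i=\varepsilon_i$ for all $i\ne i_0$. Relabel the copies of this summand by $v\mapsto av$, which preserves their joint law. Its contribution to $W_0$ is unchanged, and its contribution to $W_i$ is multiplied by $a_i$. Its contribution to $W_{i_0}$ is zero, so the effect is multiplication by $\varepsilon$. By independence, each summand can be relabelled separately.

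2. **Cumulant identity.** For nonempty $I\subseteq\{1,\dots,r\}$,
$$\operatorname{Cum}(W_i:i\in I)=\Big(\sum_{v\in\mathcal E_r}\prod_{i\in I}v_i\Big)\operatorname{Cum}(\ell_i\cdot Z:i\in I).$$
The sum is zero for proper $I$ and $2^{r-1}$ for the full set. Only the one-block partition survives in the moment–cumulant formula.

3. **Exact test.** Take $r=n$ and $\ell_i=b(\theta_i)$. Form $K=\lfloor N/2^{n-1}\rfloor$ disjoint groups. For group $t$, define an element of $L^2(\mathcal N(0,I_{n+2}))$ by
$$\Psi_t(\theta)(\omega)=\sin(\omega_1W_1)\exp\Big(i\,\omega_0\cdot W_0+i\sum_{l\ge2}\omega_lW_l\Big).$$
Under $\mathcal P(\theta)$, the $\Psi_t$ are independent and symmetric. The sign-flip test based on $\|\sum_t\Psi_t\|$ therefore has size exactly $\alpha$. Since $\|\Psi_t\|\le1$, Markov's inequality for the flipped sums shows that it rejects whenever $\|\sum_t\Psi_t\|>\sqrt{K/\alpha}$.

4. **Consistency.** If $\mathbb E\Psi_t(\theta)=0$, then for all $\omega$,
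$$\prod_{v\in\mathcal E_n}\varphi\Big(\omega_0+\sum_iv_i\omega_i\ell_i\Big)=\prod_{v\in\{\pm1\}^n\setminus\mathcal E_n}\varphi\Big(\omega_0+\sum_iv_i\omega_i\ell_i\Big).$$
Taking logarithms near zero gives the hypothesis of Lemma 1. So $\theta$ contains every non-Gaussian direction. By continuity, $\|\mathbb E\Psi_t\|$ is bounded away from zero on $\Theta_0$. The uniform law of large numbers for bounded continuous functions on $\Theta_0$ completes the proof. ∎

*Proof of Theorem 2.* The case $N<J^2$ is immediate. Otherwise let $P\in\mathcal P(\theta)$. By Theorem 1, each product $W_1\cdots W_r$ in Definition 7 is symmetric, so its clipped version has mean zero. Thus $\mathbb EV_t=0$. The matrix $H$, the vectors $d_{t,C}$ and the guard depend only on training blocks and earlier test blocks. Hence $M_t$ is a bounded martingale, and $\mathbb E[M_{\nu,C}\mid\text{training}]=J^{-k}$. This is the standard normal mass of $C$, which proves exactness and independence.

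Under the hypothesis of the second clause, $A_N(\theta_N)=O_P(1)$, so Lemma 3(i) and (iii) apply. Under that of the third, $|A_N(\theta_N)|\to\infty$ in probability. Lemma 3(i) gives the conclusion, since the distance from the origin to $O$ tends to infinity. ∎

*Proof of Theorem 3.*

1. **Construction.** Set $\psi_N=0$ if $N<J^2$ or $\alpha\le2k/J$. Otherwise let $\widetilde T$ be the sample cumulant vector of the training observations. Choose measurably an orthogonal projection $\Pi(\theta)$ of rank $k-n+1$ that annihilates $H(\theta)\,\partial_{\theta_j}B(\theta)\,\widetilde T$ for $j=2,\dots,n$. Put
$$\mathcal R(\theta)=O\cup\{y:|\Pi(\theta)y|^2>\chi^2_{k-n+1,\,1-\alpha+2k/J}\},\qquad \psi_N=\inf_{\theta\in\Theta^{\rm left}}\mu_\theta(\mathcal R(\theta)).$$
The infimum of this jointly Borel function is universally measurable.

2. **Level.** The region $\mathcal R(\theta)$ depends only on training data and has standard normal measure at most $\alpha$. For $P\in\mathcal P(\theta)$ with $\theta\in\Theta^{\rm left}$, Theorem 2 gives $\mathbb E\psi_N\le\Pr(G_N(\theta)\in\mathcal R(\theta))\le\alpha$.

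3. **Consistency.** Under the third hypothesis, $|A_N(\theta)|>\log N$ on all of $\Theta^{\rm left}$ with probability tending to one. Apply Lemma 3(ii).

4. **Local expansion.** Let $t$ be regular, with solution $\theta^0$ and Jacobian $\dot g$. Put $\Theta_N=\{\theta\in\Theta^{\rm left}:|A_N(\theta)|\le\log N\}$. On this set, $|B(\theta)t|=O_P(N^{-1/2}\log N)$. By compactness and the rank condition, $\Theta_N$ lies within $O_P(N^{-1/2}\log N)$ of the solution set. Permutations and shifts by $\pi$ change $B(\theta)$ only by a sign and preserve the range of the Jacobian. It therefore suffices to work near $\theta^0$.

   Evaluate $\Sigma_N$ at $\theta^0$. Put $\zeta_N=\sqrt N\,\Sigma_N^{-1/2}B(\theta^0)\widehat T_N$, and let $\Pi_N$ project onto the orthogonal complement of the range of $\Sigma_N^{-1/2}\dot g$. Uniformly on this part of $\Theta_N$, Taylor expansion and (8) give
$$A_N(\theta)=\zeta_N+\Sigma_N^{-1/2}\dot g\,\sqrt N(\theta-\theta^0)+o_P(1),\qquad\Pi(\theta)=\Pi_N+O_P(1/J).$$
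Since $(\log N)/J\to0$, it follows that
$$\mathcal D_N=|\Pi_N\zeta_N|^2+o_P(1),\qquad\sup_{\theta\in\Theta_N}\big|\,|\Pi(\theta)A_N(\theta)|^2-\mathcal D_N\big|=o_P(1). \tag{9}$$

5. **Agreement.** Let $c=\chi^2_{k-n+1,1-\alpha}$ and fix $\epsilon>0$. Suppose $\mathcal D_N>c+\epsilon$. Then (9) and Lemma 3(i) give $\mu_\theta(\mathcal R(\theta))=1-o_P(1)$ uniformly on $\Theta_N$, and Lemma 3(ii) gives the same outside it. Suppose instead that $\mathcal D_N<c-\epsilon$. Then Lemma 3(i) and (iii), applied at a minimizer of $|A_N|$, give $\psi_N=o_P(1)$. Every subsequential limit of $\mathcal D_N$ is noncentral $\chi^2_{k-n+1}$ and has no atom. Let $\epsilon\to0$. ∎

*Proof of Theorem 4.*

1. **Reduction to three sources.** Suppose two nonparallel directions carry densities. Then the observed law is continuous in total variation as a function of the angles, the source laws and the scales of the other sources. This follows from the continuity of invertible linear maps and translations acting on $L^1(\mathbb R^2)$. Centered compactly supported densities are dense among all densities, and they are non-Gaussian.

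   An exceptional representation is a limit of strictly reverse ones, obtained by tilting its vertical direction. It is likewise a limit of strictly forward ones. Either hypothesis therefore gives $\mathbb E\psi=\alpha$ for all nearby source densities and all nearby angles that retain both axes.

   Mix each of the fixed source densities with an arbitrary density, using weight $\lambda$. Then $\mathbb E\psi$ is a polynomial in $\lambda$ that equals $\alpha$ for small $\lambda$, and hence at $\lambda=1$. Now shrink all but three sources to zero. Let $h$ be the symmetrization of $\psi-\alpha$. It satisfies the mean-zero hypothesis of Lemma 2 for $D_u=\{e_1,e_2,u\}$, for every $u$ in an open arc.

2. **Choice of a spectral point.** Suppose $\widehat h\ne0$, and put $D_0=\{e_1,e_2\}$. Choose $\xi\in\operatorname{supp}\widehat h$ with the fewest coincidences $e_j\cdot\xi_a=e_j\cdot\xi_b$. Nearby points have no new coincidences. By minimality, nearby points of the support retain all the old ones, so they lie in $\mathcal H_{D_0}(\xi)$.

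3. **Choice of a slope.** The coordinates of $\xi$ generate a finite rectangular grid. Choose $u$ in the arc so that $p\mapsto u\cdot p$ is injective on this grid. A configuration with the same $D_u$-projections as $\xi$ lies in the grid and is then fixed, up to order, by its $u$-projection. So $\xi$ is determined. The new projection identifies only equal points of $\xi$, so $\mathcal H_{D_u}(\xi)=\mathcal H_{D_0}(\xi)$. Lemma 2 gives a contradiction. Hence $h=0$ almost everywhere, which proves the first clause.

4. **The rule for $m=0$.** We compare slopes from disjoint pairs, an idea found in Olshen [1967]; see also Lei and Bickel [2021]. Put
$$\Xi=(X_1,\dots,X_4,\,Y_1+Y_2,\,Y_3+Y_4),\qquad \Upsilon=(X_1-X_2)(Y_3-Y_4)-(X_3-X_4)(Y_1-Y_2).$$
With primes denoting a second quadruple, define
$$h^\to=\int\cos\big(\omega\cdot(\Xi-\Xi')\big)\sin(\lambda\Upsilon)\sin(\lambda\Upsilon')\,d\mathcal N(\omega,\lambda),$$
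where $\mathcal N$ is standard normal measure on $\mathbb R^7$. Then $|h^\to|\le1$ and
$$\mathbb Eh^\to=\int\big|\mathbb E[e^{i\omega\cdot\Xi}\sin(\lambda\Upsilon)]\big|^2d\mathcal N\ge0 .$$
Equality holds exactly when $(\Xi,\Upsilon)\overset d=(\Xi,-\Upsilon)$. If $Y-\gamma X$ is independent of $X$, exchanging its values within both pairs gives this symmetry.

   Define $h^\leftarrow$ by exchanging $X$ and $Y$, and put $\psi=\frac12+\frac14(h^\leftarrow-h^\to)$. By the symmetry between the two arrows, it remains to show that $\mathbb Eh^\to>0$ for a strictly reverse law.

5. **Strictness.** Suppose that $\mathbb Eh^\to=0$. Let $c_x$ be the conditional characteristic function of $Y$ given $X=x$. For almost every $(x_1,\dots,x_4)$ with $x_3\ne x_4$,
$$c_{x_1}(t_1)c_{x_2}(t_2)c_{x_3}(t_3)c_{x_4}(t_4)=c_{x_1}(t_2)c_{x_2}(t_1)c_{x_3}(t_4)c_{x_4}(t_3)$$
whenever $(t_1-t_2)(x_1-x_2)+(t_3-t_4)(x_3-x_4)=0$. Since $X$ is nondegenerate, we can fix $x_2$ and $x_3\ne x_4$ so that this holds for almost every $x_1=x$.

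   Let $I$ be an open interval about zero on which $c_{x_2}\ne0$, and put $r_x=c_x/c_{x_2}$. Taking $t_4=0$ gives
$$r_x(t+s)=r_x(t)\,F\big(s(x-x_2)\big),\qquad F(y)=\frac{c_{x_4}}{c_{x_3}}\Big(\frac{-y}{x_3-x_4}\Big),$$
for $t,t+s\in I$ and $s$ small, depending on $x$. Setting $t=0$ shows that $r_x$ is locally multiplicative. By continuity, $r_x(t)=e^{a(x)t}$ on $I$. The same identity makes $a(x)$ proportional to $x-x_2$, and $r_x(-t)=\overline{r_x(t)}$ makes it imaginary. Write $a(x)=i\gamma(x-x_2)$. Then
$$\varphi(s,t)=c_{x_2}(t)e^{-i\gamma x_2t}\,\varphi_X(s+\gamma t),\qquad t\in I .$$
By Lemma 1, every non-Gaussian direction is vertical or parallel to $(1,\gamma)$. A strictly reverse law has two distinct non-Gaussian directions, neither of them vertical. This is a contradiction. ∎

*Proof of Theorem 5.* Suppose $N<s(\theta)$, and put $D=\{u(\theta_j)\}$. Every configuration of $N$ points is then determined. If $\mathbb E\psi=\alpha$ on $\mathcal P(\theta)$, let $h$ be the symmetrization of $\psi-\alpha$. A point of $\operatorname{supp}\widehat h$ with the fewest $D$-coincidences would contradict Lemma 2, by the argument in step 2 above. Thus $h=0$ almost everywhere.

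Suppose $N\ge s(\theta)$. By adding common points, choose different $N$-point multisets $\xi$ and $\eta$ with the same projections. The bounded function
$$e^{i\sum_a\xi_a\cdot Z_a}-e^{i\sum_a\eta_a\cdot Z_a}$$
has mean $\prod_a\varphi(\xi_a)-\prod_a\varphi(\eta_a)$, which vanishes on $\mathcal P(\theta)$. If it vanished for all densities, the polynomial argument in step 1 of Lemma 2 would make it vanish for all $\varphi\in C_c^\infty(\mathbb R^2)$. This is impossible, because the two monomials differ. Adding a small multiple of its real or imaginary part to $\alpha$ gives the required test.

The points $\sum_iv_ib(\theta_i)$ with $v\in\mathcal E_n$, and those with $v\notin\mathcal E_n$, have the same projections. The two multisets differ, since a generic linear functional is maximized at a unique $v$. Hence $s(\theta)\le2^{n-1}$. Conversely, cancel the common points of any two different multisets with the same projections. Each of the $n$ projection lines through a remaining point of the first must contain a point of the second. These points are distinct, so $s(\theta)\ge n$. ∎
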